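\documentclass[a4paper,11pt]{article}

\usepackage[margin=30mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calK}{\mathcal K}
\newcommand{\calO}{\mathcal O}
\newcommand{\calU}{\mathcal U}
\newcommand{\C}{\mathbb C}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for the modified Arnoldi method \\
for Fr\'echet derivatives of matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Kressner and Oehme for their
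Krylov subspace approximation of $L_f(A,E)\vc b$, the Fr\'echet derivative of a matrix
function applied to a vector. For $f$ analytic in a neighborhood of the numerical range
$W(A)$, the bound is $2C\|\vc b\|_2\|E\|_F$ times the error of best polynomial approximation
to $f'$ on $W(A)$. The original proof rests on a bivariate extension of the
Crouzeix--Palencia theorem. Ours uses only scalar functions of one variable: an integral
formula reduces the problem to a norm estimate for $f'$ evaluated at a single operator, and a
commutator identity yields this estimate in a few lines. The constant improves from
$C=(1+\sqrt2)^2$ to $C=3$. The original statement also asserts $C=1$ for every normal $A$.
We show by a $3\times3$ example that this is false, and we prove $C=1$ for Hermitian $A$ and
$C=2$ for normal $A$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A,E\in\C^{n\times n}$ and $\vc b\in\C^n$, and let $f$ be analytic in a neighborhood of
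the numerical range $W(A)=\{\vc x^*A\vc x:\|\vc x\|_2=1\}$. The first-order change of
$f(A)\vc b$ when $A$ moves in the direction $E$ is $L_f(A,E)\vc b$, where $L_f$ denotes the
Fr\'echet derivative. Writing $[\,\cdot\,]_{12}$ for the upper right block of a $2\times2$
block matrix, one has~\cite[Ch.~3]{Higham}
\begin{equation}\label{eq:block}
 L_f(A,E)=[f(\calA)]_{12},\qquad
 \calA=\begin{bmatrix}A&E\\0&A\end{bmatrix}.
\end{equation}
Kressner and Oehme~\cite{KO} compute an approximation $\vc v_1\approx L_f(A,E)\vc b$ by
compressing $\calA$ with a block diagonal basis obtained from $k$ Krylov vectors. Their main
result~\cite[Theorem~2.2]{KO} is the bound
\begin{equation}\label{eq:main}
 \|L_f(A,E)\vc b-\vc v_1\|_2\le
 2C\,\|\vc b\|_2\|E\|_F\inf_{q\in\Pi_{k-2}}\|f'-q\|_{W(A)},
\end{equation}
stated with $C=1$ for normal $A$ and $C=(1+\sqrt2)^2\approx5.83$ in general. Here
$\|g\|_K=\max_{z\in K}|g(z)|$, and $\Pi_j$ is the space of polynomials of degree at most $j$,
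with $\Pi_{-1}=\{0\}$.

The difficulty in~\eqref{eq:main} is to bound the upper right block of a function of a block
triangular matrix using only the numerical ranges of the diagonal blocks. The proof
in~\cite{KO}, the only one we know of, obtains this from a chain of three results.
\begin{description}
 \item[Matrix-valued functions:] The Crouzeix--Palencia inequality
 $\|g(A)\|_2\le(1+\sqrt2)\|g\|_{W(A)}$ of~\cite{CP} is extended to matrix-valued $g$
 in~\cite[Theorem~2.3]{CK}. Its proof requires the boundary behavior of the Cauchy transform
 of $\bar g$.
 \item[Bivariate functions:] Two applications of this extension bound a bivariate matrix
 function, and the divided difference of $f$ then gives a bound for
 $L_f(A,\cdot)$~\cite[Theorem~3.1, Corollary~5.1]{CK}. This step squares the constant.
 \item[Unequal diagonal blocks:] The compressed matrix is handled by rewriting its upper
 right block as another Fr\'echet derivative~\cite[Lemma~4.1]{BCKS}.
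\end{description}

In this work, we prove~\eqref{eq:main} with $C=3$ without any of these results, and without
quoting the Crouzeix--Palencia inequality or its recent sharp form. The block in question is
an average of the operators $f'(S_t)$ applied to the off-diagonal block, where each $S_t$ has
its numerical range in $W(A)$; see Lemma~\ref{lem:block}. Hence a scalar, univariate estimate
suffices, and it is used only once. This leaves room for a crude constant, which can be
obtained from a commutator identity with no analysis of Cauchy transforms; see
Lemma~\ref{lem:three}. Apart from~\eqref{eq:block} and basic linear algebra, we use only
Cauchy's formula, Runge's theorem, and the convexity of the numerical range.

For normal $A$, the statement in~\cite{KO} needs a correction. The argument there uses the
constant $1$ also for two compressions of $A$, but these need not be normal.
Section~\ref{sec:normal} shows that~\eqref{eq:main} can indeed fail with $C=1$ for a normal
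matrix. Theorem~\ref{thm:main} retains $C=1$ whenever $A$ and both compressions are normal,
which includes all Hermitian $A$, and gives $C=2$ for every normal $A$.

\subsection{Related work}

The integral formula~\eqref{eq:average} below is the classical Hermite--Genocchi formula for
a first divided difference, evaluated at left and right multiplication operators. For the
Fr\'echet derivative at a real matrix, with the matrix symmetric or $f$ entire, it is stated
by Bathory~\cite[Theorem~3.1]{Bathory}. The inclusion for the numerical range of a Sylvester
operator is due to Starke~\cite{Starke}, and Crouzeix and Kressner~\cite[Sec.~1]{CK} note that
it avoids squaring the constant for functions of the form $g(x+y)$. Our observation is that
divided differences are averages of such functions, up to a scaling of $x$ and $y$.

The statement of Lemma~\ref{lem:three} is weaker than known results: the optimal constant is
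$2$, as shown by Jin~\cite{Jin} and by Lorist and Schwenninger~\cite{LS}. Its proof uses the
positive double-layer kernel of Delyon and Delyon~\cite{DD} and, as in~\cite{CP,RS}, an
inequality for the best constant in terms of itself. Combining a commutation property with a
dominant singular vector and powers of $g$ is an idea from~\cite{LS}, where all powers enter.
The shortcut through~\eqref{eq:comm}, which needs only $g$ and $g^2$, is one we have not seen
elsewhere. The concluding step, subtracting a polynomial for which the method is exact, is
standard~\cite{Saad} and is the same as in~\cite{KO}.

\section{Error bound for the modified Arnoldi method}

\subsection{Preliminaries}

We first bound a polynomial in a matrix by its maximum on the numerical range.

\begin{lemma}\label{lem:three}
For every square matrix $T$ and every polynomial $g$, we have
$\|g(T)\|_2\le3\|g\|_{W(T)}$.
\end{lemma}

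\begin{proof}
Let $P$ be a compact convex polygon containing $W(T)$ in its interior, and let $\kappa$ be
the supremum of $\|g(T)\|_2$ over all polynomials with $\|g\|_P\le1$. By Cauchy's formula,
$\kappa$ is finite. Since every neighborhood of the compact convex set $W(T)$ contains such a
polygon, it suffices to show $\kappa\le3$.

Fix $g$ with $\|g\|_P\le1$ and put $X=g(T)$. For $\sigma$ on an edge of $P$ with outward unit
normal $\nu$, let $R=R(\sigma)=\frac{\nu}{2\pi}(\sigma I-T)^{-1}$. With integrals taken over
$\partial P$ with respect to arc length, Cauchy's formula reads $\int gR=X$ and $\int R=I$.
The matrix $R+R^*$ is positive semidefinite: if $\vc v=(\sigma I-T)\vc w$ with
$\|\vc w\|_2=1$, then
\[
 \vc v^*(R+R^*)\vc v=\tfrac1\pi\operatorname{Re}\big(\bar\nu\,(\sigma-\vc w^*T\vc w)\big)\ge0,
\]
because $\vc w^*T\vc w$ lies in the convex set $P$. Therefore $\Phi=\int g\,(R+R^*)$
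satisfies $\|\Phi\|_2\le2$, since for all unit vectors $\vc x,\vc y$,
\[
 |\vc y^*\Phi\vc x|\le
 \tfrac12\int\big(\vc x^*(R+R^*)\vc x+\vc y^*(R+R^*)\vc y\big)=2 .
\]

Each $R$ commutes with $X$, so $\Phi-X=\int gR^*$ commutes with $X^*$. In other words,
\begin{equation}\label{eq:comm}
 X^*X-XX^*=X^*\Phi-\Phi X^*.
\end{equation}
Let $s=\|X\|_2$, choose unit singular vectors with $X\vc x=s\vc y$ and $X^*\vc y=s\vc x$, and
put $a=\|X^*\vc x\|_2$. Multiplying~\eqref{eq:comm} by $\vc x^*$ and $\vc x$ gives
$s^2-a^2\le2(s+a)$, and hence $s\le a+2$. Moreover,
$sa=\|X^*X^*\vc y\|_2\le\|X^2\|_2\le\kappa$, because $\|g^2\|_P\le1$. Thus
\[
 s^2\le sa+2s\le3\kappa .
\]
Taking the supremum over $g$ gives $\kappa^2\le3\kappa$.
\end{proof}

\subsection{Functions of block triangular matrices}

The next lemma covers both $\calA$ and its compression. The square matrices $G$ and $H$ may
have different sizes.

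\begin{lemma}\label{lem:block}
Let $M=\left[\begin{smallmatrix}G&F\\0&H\end{smallmatrix}\right]$, and let $f$ be analytic in
a neighborhood of a compact convex set $K$ containing $W(G)$ and $W(H)$. Then
\[
 \|[f(M)]_{12}\|_F\le3\,\|f'\|_K\|F\|_F .
\]
If $G$ and $H$ are normal, the factor $3$ can be replaced by $1$.
\end{lemma}

\begin{proof}
By Runge's theorem, there are polynomials $f_j$ converging to $f$ uniformly in a neighborhood
of $K$. Then $f_j'\to f'$ uniformly on $K$, and $f_j(M)\to f(M)$ because the eigenvalues of
$M$ lie in $K$. We may therefore assume that $f$ is a polynomial.

On the space of matrices of the size of $F$, with the trace inner product, define
\[
 S_t(Y)=t\,GY+(1-t)\,YH,\qquad 0\le t\le1 .
\]
We claim that
\begin{equation}\label{eq:average}
 [f(M)]_{12}=\int_0^1 f'(S_t)(F)\,\dd t .
\end{equation}
Both sides vanish for constant $f$. For $f(z)=z^{m+1}$, the left-hand side equals
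$\sum_{j=0}^mG^jFH^{m-j}$, and the claim follows by substituting the commuting operators
$Y\mapsto GY$ and $Y\mapsto YH$ for $x$ and $y$ in the polynomial identity
\[
 \sum_{j=0}^m x^jy^{m-j}=\int_0^1(m+1)\big(tx+(1-t)y\big)^m\,\dd t .
\]

If $\|Y\|_F=1$, then expanding along the columns of $Y$ shows that
$\operatorname{trace}(Y^*GY)$ is a convex combination of points of $W(G)$. Expanding along
the rows shows that $\operatorname{trace}(Y^*YH)=\operatorname{trace}(YHY^*)$ is a convex
combination of points of $W(H)$. Hence $W(S_t)\subset K$. By Lemma~\ref{lem:three}, the
integrand in~\eqref{eq:average} has Frobenius norm at most $3\|f'\|_K\|F\|_F$. If $G$ and $H$
are normal, then $S_t$ commutes with its adjoint $Y\mapsto tG^*Y+(1-t)YH^*$, and the spectral
theorem gives the factor $1$ instead.
\end{proof}

\subsection{Convergence analysis}

Let $k\ge1$ and $\vc c=\left[\begin{smallmatrix}0\\\vc b\end{smallmatrix}\right]\in\C^{2n}$.
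The modified Arnoldi method~\cite[Algorithm~1]{KO} computes orthonormal bases $U$ and $V$ for
the upper and lower halves of the vectors in
$\calK_k(\calA,\vc c)=\operatorname{span}\{\vc c,\calA\vc c,\dots,\calA^{k-1}\vc c\}$. With
\[
 \calU=\begin{bmatrix}U&0\\0&V\end{bmatrix},\qquad
 \calB=\calU^*\calA\,\calU=\begin{bmatrix}U^*AU&U^*EV\\0&V^*AV\end{bmatrix},
\]
it returns $\calU f(\calB)\,\calU^*\vc c$, whose upper half is
\begin{equation}\label{eq:v1}
 \vc v_1=U\,[f(\calB)]_{12}\,V^*\vc b .
\end{equation}
(If $U$ or $V$ has no columns, the block $[f(\calB)]_{12}$ is empty and $\vc v_1=0$.) We only
need that $U$ and $V$ have orthonormal columns and that
\begin{equation}\label{eq:contain}
 \calK_k(\calA,\vc c)\subset\operatorname{range}(\calU).
\end{equation}
In particular, it does not matter how the bases are computed, and $\calK_k(\calA,\vc c)$ need
not have dimension $k$.

\begin{theorem}\label{thm:main}
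Let $A,E\in\C^{n\times n}$, $\vc b\in\C^n$, and let $f$ be analytic in a neighborhood of
$W(A)$. Let $U,V$ have orthonormal columns and satisfy~\eqref{eq:contain}. Then the
vector~\eqref{eq:v1} satisfies
\[
 \|L_f(A,E)\vc b-\vc v_1\|_2\le
 2C\,\|\vc b\|_2\|E\|_F\inf_{q\in\Pi_{k-2}}\|f'-q\|_{W(A)}
\]
with $C=3$. One can take $C=2$ if $A$ is normal. One can take $C=1$ if $A$, $U^*AU$ and
$V^*AV$ are all normal, in particular if $A$ is Hermitian.
\end{theorem}

\begin{proof}
We have $\calU\calB^j\calU^*\vc c=\calA^j\vc c$ for $0\le j\le k-1$. For $j=0$ this
is~\eqref{eq:contain}, and for $j\ge1$ induction and~\eqref{eq:contain} give
\[
 \calU\calB^j\calU^*\vc c=\calU\calU^*\calA\,\big(\calU\calB^{j-1}\calU^*\vc c\big)
 =\calU\calU^*\calA^j\vc c=\calA^j\vc c .
\]
Thus $f(\calA)\vc c-\calU f(\calB)\,\calU^*\vc c$ does not change when a polynomial
$p\in\Pi_{k-1}$ is subtracted from $f$. Given $q\in\Pi_{k-2}$, choose $p$ with $p'=q$ and put
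$e=f-p$. Taking upper halves and using~\eqref{eq:block}, we obtain
\[
 L_f(A,E)\vc b-\vc v_1=[e(\calA)]_{12}\,\vc b-U\,[e(\calB)]_{12}\,V^*\vc b .
\]
The numerical ranges of $U^*AU$ and $V^*AV$ lie in $W(A)$, and $\|U^*EV\|_F\le\|E\|_F$. By
Lemma~\ref{lem:block} with $K=W(A)$, each of the two terms has norm at most
$3\|f'-q\|_{W(A)}\|E\|_F\|\vc b\|_2$. The factor $3$ becomes $1$ in the first term if $A$ is
normal, and in the second term if both compressions are normal. The resulting sums $3+3$,
$1+3$ and $1+1$ are the three values of $2C$.
\end{proof}

\begin{remark}\label{rem:two}
Lorist and Schwenninger~\cite[Theorem~3]{LS} prove $\|g(T)\|_2\le2\|g\|_{W(T)}$ for every
square matrix $T$ and polynomial $g$. Quoting this in place of Lemma~\ref{lem:three} gives
Lemma~\ref{lem:block} with the factor $2$, and Theorem~\ref{thm:main} with $C=2$ in general
and $C=3/2$ for normal $A$.
\end{remark}

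\section{A counterexample for normal matrices}\label{sec:normal}

This section is not needed for Theorem~\ref{thm:main}. It shows that normality of $A$ alone
does not give $C=1$.

\begin{proposition}\label{prop:counter}
Let $k=2$ and, for $\varepsilon,\delta>0$, let
\[
 A=\operatorname{diag}(0,\,1+\ii,\,1-\ii),\qquad E=\vc e_1\vc e_1^T,\qquad
 \vc b=(1,\sqrt\varepsilon,\sqrt\varepsilon)^T,
\]
\[
 f(z)=\int_0^z\frac{w-\delta}{w+\delta}\cdot\frac{1-16w^2}{1+16w^2}\,\dd w .
\]
For every sufficiently small $\varepsilon$ there is a $\delta$ such that the modified Arnoldi
method gives
\[
 \|L_f(A,E)\vc b-\vc v_1\|_2>2\,\|\vc b\|_2\|E\|_F\|f'\|_{W(A)} .
\]
In particular, \eqref{eq:main} fails with $C=1$.
\end{proposition}

\begin{proof}
The set $W(A)$ is the triangle with vertices $0$ and $1\pm\ii$. It avoids the poles $-\delta$
and $\pm\ii/4$ of $f'$, so $f$ is analytic in a convex neighborhood of it. On this triangle
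$\operatorname{Re}z\ge0$ and $\operatorname{Re}z^2\ge0$, so both factors of $f'$ have modulus
at most $1$. Consequently,
\begin{equation}\label{eq:rhs}
 2\,\|\vc b\|_2\|E\|_F\|f'\|_{W(A)}\le2\sqrt{1+2\varepsilon}\le2+2\varepsilon .
\end{equation}
Since $A$ and $E$ commute, $L_f(A,E)\vc b=f'(A)E\vc b=f'(0)\vc e_1=-\vc e_1$.

We have $E\vc b=\vc e_1$, so the method produces $U=\vc e_1$ and an orthonormal basis $V$ of
$\operatorname{span}\{\vc b,A\vc b\}$. The eigenvalues $\theta_1,\theta_2$ of $H=V^*AV$ are
the roots of
\begin{align*}
 \det\big([\vc b,A\vc b]^*(A-zI)[\vc b,A\vc b]\big)
 &=\det\begin{bmatrix}2\varepsilon-(1+2\varepsilon)z&-2\varepsilon z\\
 4\varepsilon-2\varepsilon z&4\varepsilon-4\varepsilon z\end{bmatrix}\\
 &=4\varepsilon\big((1+\varepsilon)z^2-(1+2\varepsilon)z+2\varepsilon\big).
\end{align*}
For small $\varepsilon$, they satisfy $0<\theta_1<\theta_2<1$, with
$\theta_1=2\varepsilon+\calO(\varepsilon^2)$ and $\theta_2=1+\calO(\varepsilon)$.

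Write $f(z)=z\varphi(z)$, where $\varphi(z)=\int_0^1f'(tz)\,\dd t$. The first row of $\calB$
is $[\,0,\ \vc e_1^TV\,]$, so $f(\calB)=\calB\varphi(\calB)$ gives
$[f(\calB)]_{12}=\vc e_1^TV\varphi(H)$. Let $r\in\Pi_1$ interpolate $\varphi$ at $\theta_1$
and $\theta_2$. Then $V\varphi(H)V^*\vc b=Vr(H)V^*\vc b=r(A)\vc b$, and therefore
$\vc v_1=r(0)\vc e_1$. The error thus has norm $|1+r(0)|$, where
\[
 r(0)=\varphi(\theta_1)+\frac{\theta_1}{\theta_2-\theta_1}
 \big(\varphi(\theta_1)-\varphi(\theta_2)\big).
\]

Now keep $\varepsilon$ fixed and let $\delta\to0$; the points $\theta_j$ do not depend on
$\delta$. By dominated convergence, for $0<x\le1$,
\[
 \varphi(x)\to\varphi_0(x)=\int_0^1\frac{1-16t^2x^2}{1+16t^2x^2}\,\dd t
 =\frac{\arctan4x}{2x}-1 .
\]
Since $\varphi_0(\theta_1)=1+\calO(\varepsilon^2)$ and
$\varphi_0(\theta_2)=\frac12\arctan4-1+\calO(\varepsilon)$, we obtain
\[
 \lim_{\delta\to0}\|L_f(A,E)\vc b-\vc v_1\|_2
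 =2+(4-\arctan4)\,\varepsilon+\calO(\varepsilon^2).
\]
Because $4-\arctan4>4-\pi/2>2$, this limit exceeds~\eqref{eq:rhs} for all small
$\varepsilon$. The last assertion follows because $q=0$ is admissible in~\eqref{eq:main}.
\end{proof}

The example involves no breakdown, as $\calK_2(\calA,\vc c)$ has dimension $2$. Padding $U$
with a second column orthogonal to $\vc e_1$ only adds a decoupled diagonal entry to $\calB$
and leaves $\vc v_1$ unchanged. Together with Remark~\ref{rem:two}, the example shows that the
best constant $C$ in~\eqref{eq:main} for the class of all normal matrices lies in $(1,3/2]$.
We have not determined its value.

\end{document}
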